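# A CUBE-ROOT LAW FOR AGGREGATING PRIVATE CLASSIFIERS WITH PUBLIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $N$ sites each train a regularized linear classifier on $m$ points in the unit ball of $\mathbb R^d$ and send it to an aggregator holding $m_0$ public points from the same distribution. Xie, Plis and Sarwate bounded the error of their "feature method" by terms that grow with $N$, plus a constant. We keep their local training and change the aggregation step. For support vector machines on any distribution with a density, the mean squared distance to the regularized population minimizer becomes
$$\mathcal O\Big(\frac1{Nm}+\frac{d^{1/3}}{(mm_0)^{2/3}}+\frac{d^2}{m^2}\Big).$$
For objective perturbation with $\epsilon\le1$ and any differentiable convex Lipschitz loss, the same bound holds with $1/m$ replaced by $1/m+d^2/(m\epsilon)^2$ in the first two terms. Neither result depends on the curvature of the loss or the regularity of the distribution. For hinge and narrow Huber losses, polynomially many sites, and stated ranges of dimension and regularization, no rule with these inputs can improve on the smaller of $1/m_0$ and the sum of the first two terms.

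***Index Terms*—** distributed learning, differential privacy, public data, nonsmooth losses, minimax rates

## 1. INTRODUCTION

Hospitals studying the same condition can often release a fitted classifier when they cannot release patient records. A coordinator with a small public sample would like to merge these classifiers into a better one. Xie, Plis and Sarwate [1] analyzed the *feature method* of [2], which fits a linear combination of the local classifiers on the public data. Their main theorem bounds its mean squared error by
$$\mathcal O\Big(\frac N{mm_0}+\frac Nm+\frac N{m_0}\Big)+C_N, \tag{1}$$
where $C_N$ does not decrease with the sample sizes. When the sites use objective perturbation [3] to obtain $\epsilon$-differential privacy [4], terms of order $N/(m\epsilon)^2$ are added.

Sharper results rely on regularity. Averaging has error $\mathcal O(1/(Nm)+1/m^2)$ when the loss has a Lipschitz Hessian [5, 6]. Recent extensions to private sites [7] and to an aggregator with its own data [8] keep that assumption. Distributed theory for support vector machines (SVMs) assumes a smooth density [9], and the analysis of a close relative of the feature method assumes a tail condition on the local estimators [10]. Without regularity, averaging can be no better than using one site [11]. Other approaches redesign the messages [12] or use more rounds [11, 13, 14]. We know of no earlier guarantee for merging local classifiers that goes below $\min\{1/m,1/m_0\}$ without such conditions. This matters here because SVMs are nonsmooth and the Huber losses used to privatize them can have very large curvature.

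In this paper we analyze the *centroid method*, which averages the gradients of the public objective at the local classifiers. It computes a Bregman centroid [15] and resembles the surrogate objectives of [11, 14], but the sites send no gradients. For the logistic loss it is a form of soft-label transfer, as in [16]. Our contribution is its analysis.

Theorem 1 gives the bounds in the abstract, for bounded features and Lipschitz losses. For example, take SVMs on a distribution with a density, with $d$ and the regularizer fixed. If $m_0=m$ and $N\ge m^{1/3}$, the error is $\mathcal O(m^{-4/3})$. Theorem 2 shows that, in the parameter range (4), the cube-root term is optimal, including its dependence on $d$ and $\epsilon$. We do not show that the term $d^2/m^2$ is necessary.

## 2. PROBLEM MODEL AND DEFINITIONS

There are $N\ge2$ *local sites* with data sets $D_1,\dots,D_N$ of size $m$, and an *aggregation site* with a public set $D_0$ of size $m_0\ge1$. All pairs $(x,y)\in\mathbb R^d\times\{-1,1\}$ are drawn independently from an unknown distribution $\mathcal P$. Write $z=yx$ and
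$$J(f,D)=\frac1{|D|}\sum_{z\in D}\ell(f^\top z)+R(f),\qquad J(f)=\mathbb E\,\ell(f^\top z)+R(f).$$
The target is $f^*=\operatorname{argmin}_fJ(f)$. Site $i$ sends only
$$f_i=\operatorname*{argmin}_f\ J(f,D_i)+b_i^\top f/m .$$
As in [1], there are two cases.

**Case 1 (non-private SVM).** Here $b_i=0$ and $\ell(t)=(1-t)_+$. We assume $\mathbb P(f^\top z=1)=0$ for every $f$, which holds if $z$ has a density. Put $\rho=1/m$.

**Case 2 (objective perturbation).** Here $\ell$ is differentiable and no density is needed. The $b_i$ are independent of each other and of the data, with density $\nu(b)\propto e^{-\beta\|b\|}$, where $\epsilon/4\le\beta\le\epsilon/2$ and $0<\epsilon\le1$. Put
$$\rho=\frac1m+\frac{d^2}{m^2\epsilon^2}.$$

An algorithm is $\epsilon$-*differentially private* if replacing one record changes the probability of any output event by a factor of at most $e^\epsilon$. Under the assumptions of Section 3, objective perturbation has this property when $\ell$ and $R$ are twice differentiable, $\ell''\le c\le\epsilon\lambda m/4$, and $\beta=\epsilon/2-\log(1+c/(\lambda m))$ [3]. The guarantee in [3] also covers the *Huber loss* of width $h$, with $c=1/(2h)$. This loss equals $(1+h-t)^2/(4h)$ for $|t-1|\le h$ and equals the hinge loss elsewhere. Our upper bound does not involve $c$.

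## 3. AGGREGATION METHODS

The average method and the feature method both combine the $f_i$ linearly. Without regularity, the $f_i$ can share a bias as large as their fluctuations. We will show that the gradients $\nabla J(f_i)$ are nevertheless nearly centered at $\nabla J(f^*)=0$. This suggests averaging gradients, with the public objective standing in for $J$.

> **Algorithm 1** Centroid method
>
> 1. **Inputs:** classifiers $f_1,\dots,f_N$ and public set $D_0$.
> 2. Compute $a=\frac1N\sum_i\nabla J(f_i,D_0)$.
> 3. **Output:** $f_{\mathsf{Cent}}=\operatorname{argmin}_f\ J(f,D_0)-a^\top f$.

The gradients exist almost surely. The method solves one convex problem and has no tuning parameter.

We assume that (i) $\|x\|\le1$, (ii) $\ell$ is convex and 1-Lipschitz, and (iii) $R$ is $\lambda$-strongly convex with a $\mu$-Lipschitz gradient. Define
$$\Phi=\min\Big\{\rho,\ \frac1{m_0},\ \Big(\frac{d\rho^2}{m_0^2}\Big)^{1/3}\Big\}. \tag{2}$$

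**Theorem 1.** (Centroid method in two cases) *Under (i)–(iii), in both cases,*
$$\mathbb E\|f_{\mathsf{Cent}}-f^*\|^2\le\frac C{\lambda^2}\Big(\frac\rho N+\Phi+\frac{d^2}{m^2}\Big), \tag{3}$$
*where $C$ depends only on $\mu/\lambda$.*

Compared with (1), the sampling and privacy terms are divided by $N$ instead of multiplied by it, and the bound tends to zero as $m$ grows. In Case 1 with $N\le m/d^2$, a public sample of size $\sqrt{dmN^3}$ suffices for the pooled-data rate $1/(Nm)$.

Our setting differs from [1] in three ways.

* Assumptions (i) and (ii) are stronger than the second-moment condition of [1], although objective perturbation already requires them.
* The distance in [1] is to an unregularized minimizer $f^\circ$. If one exists, twice the right side of (3) plus $2\|f^*-f^\circ\|^2$ bounds that error. The added term is regularization bias and does not depend on $N$.
* Case 1 concerns the hinge loss. For unperturbed training with a $c$-Lipschitz derivative $\ell'$, our proof gives (3) with $\rho=1/m$ and last term $(1+c/\lambda)^2/m^2$. Non-private sites can also avoid any dependence on $c$ by running Case 2 with $\epsilon=1$.

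**Theorem 2.** (Lower bound in two cases) *Let $R(f)=\frac\lambda2\|f\|^2$. For every odd $K\ge1$ there is a constant $C_K$ with the following property. Suppose*
$$C_K\sqrt\rho\le\lambda\le\tfrac1{16},\qquad C_K\log(Nd)\le\min\Big\{d,\frac1{\rho d}\Big\},\qquad Nm\le\Big(\frac\lambda{\sqrt\rho}\Big)^K. \tag{4}$$
*In Case 2, let $\ell$ be the Huber loss with $0<h\le\sqrt{\Phi/d}/(C_K\lambda)$. Then for every rule $\hat f(f_1,\dots,f_N,D_0)$ there is a distribution, with a density on the unit ball, for which*
$$\mathbb E\|\hat f-f^*\|^2\ge\frac1{C_K\lambda^2}\min\Big\{\frac1{m_0},\ \frac\rho N+\Phi\Big\}. \tag{5}$$

Training on $D_0$ alone has error at most $\lambda^{-2}\mathbb E\|\nabla J(f^*,D_0)\|^2\le1/(\lambda^2m_0)$. Under the hypotheses of Theorem 2, (5) is therefore the minimax rate, up to constants, whenever $d^2/m^2\le\rho/N+\Phi$. This last inequality holds if $N\le m/d^2$, or if $d^2\le m$ and $m_0\le m^2/d^{5/2}$.

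For fixed $\lambda\le1/16$ and $\epsilon$, condition (4) holds for a suitable $K$ when $m$ is large, $N$ is polynomial in $m$, and $d$ lies between a large multiple of $\log m$ and $\sqrt m$. The restriction on $h$ is compatible with the privacy condition $h\ge2/(\epsilon\lambda m)$ whenever $\Phi\ge d^2/m^2$ and $d\epsilon^2\ge4C_K^2$.

## 4. PROOFS

Auxiliary notation is local to each subsection. Constants in $\lesssim$ and $\mathcal O$ depend only on $\mu/\lambda$.

### 4.1. Gradients at the local classifiers

**Lemma 1.** *In both cases, $\|\mathbb E\nabla J(f_i)\|\lesssim d/m$ and $\mathbb E\|\nabla J(f_i)\|^2\lesssim\rho+d^2/m^2$.*

For Case 1 we count points on the margin, a device familiar from quantile regression [17]. For Case 2 we use the change of variables of [3], in a calculation modeled on the second-order Stein formula [18].

*Proof.* Let $z_1,z_2,\dots$ be independent copies of $z$, and let $b$ be the perturbation. Put
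$$g_j(f)=\ell'(f^\top z_j)z_j,\qquad\bar g(f)=\mathbb Eg_1(f),\qquad U(f)=m\nabla R(f)+b.$$
For $n\ge m$, let $f^{(n)}$ minimize $\sum_{j\le n}\ell(f^\top z_j)+mR(f)+b^\top f$, and set
$$\Delta_n=\bar g(f^{(n)})+U(f^{(n)})/n,\qquad V_n=\mathbb E\|\Delta_n\|^2.$$
Optimality gives $\|U(f^{(n)})\|\le n$, so $V_n\le4$. We will prove
$$\|\mathbb E\Delta_n\|\lesssim\frac dn,\qquad V_n\lesssim\frac1n+\frac{d^2}{n^2}+\frac dn\sqrt{V_{n+1}}. \tag{6}$$
It follows that $V_n\le\mathcal O(1/m+d^2/m^2)+V_{n+1}/2$. Taking the supremum over $n\ge m$ gives $V_m\lesssim1/m+d^2/m^2$. This proves the lemma, because $\nabla J(f^{(m)})=\Delta_m-b/m$, $\mathbb Eb=0$, and in Case 2 $\mathbb E\|b\|^2=d(d+1)/\beta^2$.

To prove (6), give $z_1,z_2$ weights $s,t\in[0,1]$ and give $z_3,\dots,z_{n+2}$ weight one. Call the minimizer $f_{st}$. Changing one weight moves it by at most $1/(\lambda m)$. Hence
$$U(f_{00})/n=U(f_{st})/n'+\mathcal O(1/n)\quad\text{for }n'\in\{n,n+1,n+2\}. \tag{7}$$
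For $j=1,2$, define $G_j^{st}=g_j(f_{st})+U(f_{00})/n$. Then $\|G_j^{st}\|\le2$ and $V_n=\mathbb E\langle G_1^{00},G_2^{00}\rangle$.

**Case 1.** Let $f$ be the minimizer for a sample, and $f^{-j}$ the minimizer without point $j$. If $f^\top z_j>1$, then $f^{-j}=f$. If $f^\top z_j<1$, then $(f^{-j})^\top z_j<1$, because deleting a point cannot decrease its loss.

Almost surely, at most $d$ points satisfy $f^\top z_j=1$. Otherwise one point would lie in the affine hull of a linearly independent set of the others, which has probability zero by assumption. The optimality condition therefore yields
$$\Big\|\sum_jg_j(f^{-j})+U(f)\Big\|\le d. \tag{8}$$
Applied to $n+1$ points, (7), (8) and exchangeability give the first part of (6). For the second part, write
$$\langle G_1^{00},G_2^{00}\rangle=\langle G_1^{00}-G_1^{01},G_2^{00}-G_2^{10}\rangle+\langle G_1^{01},G_2^{00}\rangle+\langle G_1^{00},G_2^{10}\rangle-\langle G_1^{01},G_2^{10}\rangle. \tag{9}$$

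The first term vanishes almost surely. If either point has zero loss at $f_{00}$, adding it changes nothing, so one factor is zero. Otherwise both factors can be nonzero only if $f_{01}^\top z_1>1$ and $f_{10}^\top z_2>1$. Then $f_{01}=f_{11}=f_{10}$, and both points have zero loss there. This forces $f_{00}=f_{11}$, a contradiction.

In the second term, averaging over $z_1$ turns $G_1^{01}$ into a copy of $\Delta_{n+1}$, up to $\mathcal O(1/n)$. That copy is symmetric in $z_2,\dots,z_{n+2}$. Averaging over which of these points is left out and using (8) bounds the expectation by $(d/n)\sqrt{V_{n+1}}+\mathcal O(1/n)$. The third term is handled in the same way.

For the last term, consider the $n+2$ exchangeable vectors $X_j=g_j(f_{11}^{-j})+U(f_{11})/(n+2)$. Their norms are at most 2, so expanding $\mathbb E\|\sum_jX_j\|^2\ge0$ gives $-\mathbb E\langle X_1,X_2\rangle\le4/(n+1)$. With (7), this proves (6).

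If instead $b=0$ and $\ell'$ is $c$-Lipschitz, deleting a point changes its gradient by at most $c/(\lambda m)$, and the first term of (9) is at most $c^2/(\lambda m)^2$. The same argument proves the lemma with $1+c/\lambda$ in place of $d$, which gives the variant stated after Theorem 1.

**Case 2.** We may assume $\ell$ and $R$ are smooth with bounded second derivatives. Indeed, mollification preserves (ii) and (iii), the first derivatives converge uniformly, and so each $\Delta_n$ converges boundedly.

Let $B_{st}(f)$ and $H_{st}(f)$ be the gradient and Hessian of the weighted objective without the term $b^\top f$. At $f=f_{st}$, put
$$A_j=\ell'(f^\top z_j),\qquad\pi_{jk}=\ell''(f^\top z_j)\,z_j^\top H_{st}^{-1}z_k,\qquad Q=\pi_{11}\pi_{22}-\pi_{12}\pi_{21}.$$
Implicit differentiation gives $\partial_sA_j=-\pi_{j1}A_1$ and $\partial_tA_j=-\pi_{j2}A_2$. Thus $A_1$ keeps its sign and shrinks as $s$ grows, so $\int_0^1|\partial_sA_1|\,ds\le1$. Also $0\le Q\le\pi_{11}\pi_{22}$. The $\pi_{jj}$ of the points with weight one sum to at most $\operatorname{tr}I=d$.

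Given the data, $f\mapsto-B_{st}(f)$ is a diffeomorphism taking $f_{st}$ to $b$. So $f_{st}$ has density $\nu(B_{st}(f))\det H_{st}(f)$. For fixed $f$, the determinant is affine in each weight, since each point contributes a matrix of rank at most one. Hence $\pi_{11}\det H=\partial_s\det H$ does not depend on $s$, and $Q\det H=\partial_s\partial_t\det H$ depends on neither weight. Raising the weights to one changes $\nu(B_{st}(f))$ by a factor of at most $e^{2\beta}\le e$.

Let $\phi\ge0$ be a function of $f$ and the points $z_j$, $j\ne2$, symmetric in those points. The preceding observations and exchangeability give
$$\mathbb E[\pi_{11}^{s0}\phi(f_{s0})]\le e\,\mathbb E[\pi_{11}^{10}\phi(f_{10})]\le\frac{ed}n\mathbb E\phi(f_{10}),\qquad\mathbb EQ^{st}\le e\,\mathbb EQ^{11}\le\frac{ed^2}{n^2}. \tag{10}$$
Next, if a random vector $Y$ is symmetric in $z_2,\dots,z_{n+2}$, then
$$|\mathbb E\langle Y,G_2^{s1}\rangle|\lesssim\mathbb E\|Y\|/n. \tag{11}$$
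To see this, replace $g_2(f_{s1})$ by its average over those points, which is $-(U+sg_1)/(n+1)$, and use (7). Both (10) and (11) also hold with the two points interchanged.

The product rule gives
$$\partial_s\partial_t\langle G_1,G_2\rangle=\partial_t\langle\partial_sG_1,G_2\rangle+\partial_s\langle G_1,\partial_tG_2\rangle-A_1A_2Q\,z_1^\top z_2 .$$
Integrate over the unit square and take expectations.

* The left side is $V_n+\mathcal O(1/n)$, since (7) and (11) control the three corners other than $(0,0)$.
* The last term is $\mathcal O(d^2/n^2)$ by (10).
* The edge $t=1$ contributes $\mathcal O(1/n)$, by (11) with $Y=z_1\partial_sA_1$.
* On the edge $t=0$, we have $\|\partial_sG_1\|\le\pi_{11}$, and $\partial_sG_1$ does not depend on $z_2$. The average of $G_2^{s0}$ over $z_2$ has norm at most $\phi(f_{s0})+\mathcal O(1/n)$, where $\phi(f)=\|\bar g(f)-\frac1{n+1}\sum_{j\ne2}g_j(f)\|$. Since $\phi(f_{10})$ is distributed as $\|\Delta_{n+1}\|$, (10) bounds this edge by $\mathcal O((d/n)\sqrt{V_{n+1}}+1/n)$.

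The edges $s=0$ and $s=1$ are symmetric to these, so the second part of (6) holds. Finally,
$$\mathbb E\Delta_n=\mathbb EG_1^{10}-\int_0^1\mathbb E\,\partial_sG_1^{s0}\,ds=\mathcal O(d/n),$$
by (11) with constant $Y$ and (10) with $\phi=1$. ∎

### 4.2. The aggregation step

The aggregator minimizes a nonnegative objective whose population minimum is small. We show that this leads to a fast rate without smoothness.

**Lemma 2.** *Let $g_1,\dots,g_n\in\mathbb R^d$ have norm at most 2, let $\xi\sim\mathcal N(0,I_n)$, and let $\kappa,a>0$. Then*
$$\mathbb E\sup_v\Big\{\sum_j\xi_jg_j^\top v-\kappa\sum_j|g_j^\top v|-a\|v\|^2\Big\}\le\frac d{a\kappa^2}.$$

*Proof.* Let $M$ have rows $g_j^\top$, let $\Pi$ be the orthogonal projection onto its column space, and put $w=\Pi\xi$. Then $M^\top\xi=M^\top w$. With $r_j=\operatorname{sgn}(w_j)(|w_j|-\kappa)_+$, the supremum is at most $\|M^\top r\|^2/(4a)$.

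The map $\xi\mapsto M^\top r$ is Lipschitz and odd, so it has mean zero. Its Jacobian is $M^\top D\Pi$, where $D$ is diagonal with entries $\mathbf 1\{|w_j|>\kappa\}$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, applied to each coordinate, gives
$$\mathbb E\|M^\top r\|^2\le4\sum_j\mathbb P(|w_j|>\kappa)\le\frac{4\operatorname{tr}\Pi}{\kappa^2}\le\frac{4d}{\kappa^2}.\qquad∎$$

Write $P$ for expectation over $z$ and $P_n$ for the average over $n$ independent copies. The next proof linearizes at the population minimizer, as in [19], and uses offset symmetrization [20].

**Lemma 3.** *Let $\psi(\cdot,z)\ge0$ be convex and 2-Lipschitz on $\mathbb R^d$, and let $r\ge0$ be differentiable and $\lambda$-strongly convex. Let $u$ minimize $F=P\psi+r$ and let $\hat u$ minimize $\hat F=P_n\psi+r$. If $\psi(\cdot,z)$ is almost surely differentiable at $u$, then*
$$\lambda^2\mathbb E\|\hat u-u\|^2\lesssim\min\Big\{\lambda F(u),\ \frac1n,\ \Big(\frac{d\lambda^2F(u)^2}{n^2}\Big)^{1/3}\Big\}.$$

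*Proof.* Put $g=\nabla\psi(u,z)$, $\hat v=\hat u-u$ and $X=(P-P_n)g^\top\hat v$. Since $Pg=-\nabla r(u)$, strong convexity gives $\lambda\|\hat v\|^2\le X$. This implies the second bound. The first follows from $\frac\lambda2\|\hat v\|^2\le\hat F(u)$.

Convexity and nonnegativity give $(g^\top\hat v)_+\le\psi(\hat u,z)$ and $\nabla r(u)^\top\hat v\le r(\hat u)$. Hence
$$P_n|g^\top\hat v|=2P_n(g^\top\hat v)_++\nabla r(u)^\top\hat v+X\le2\hat F(u)+X.$$
For $0<\kappa\le1/8$, define
$$Z=\sup_v\Big\{(P-P_n)g^\top v-2\kappa P_n|g^\top v|-\tfrac\lambda2\|v\|^2\Big\}.$$
Taking $v=\hat v$ yields $X\le Z+2\kappa(2\hat F(u)+X)+X/2$, and so $X\le4Z+16\kappa\hat F(u)$.

Let $\varphi(t)=t+\kappa|t|$. The expression defining $Z$ equals
$$(P-P_n)\varphi(g^\top v)-\kappa(P+P_n)|g^\top v|-\tfrac\lambda2\|v\|^2.$$
Replace $P$ by an independent sample using Jensen's inequality, and swap pairs according to uniform signs $\varsigma_j$. The offset is unchanged by swaps, so
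$$\mathbb EZ\le2\,\mathbb E\sup_v\Big\{\frac1n\sum_j\varsigma_j\varphi(g_j^\top v)-\frac\kappa n\sum_j|g_j^\top v|-\frac\lambda4\|v\|^2\Big\}.$$
The contraction principle of [21] states that, for $L$-Lipschitz $\varphi$ and any offset independent of the signs, such an expectation does not decrease when $\varphi(t)$ is replaced by $Lt$. Take $L=2\,\mathbb E|\xi_1|>9/8$. Jensen's inequality then replaces $L\varsigma_j$ by $2\xi_j$, and Lemma 2 gives $\mathbb EZ\le128d/(\lambda n^2\kappa^2)$. Therefore
$$\lambda\mathbb E\|\hat v\|^2\le\frac{512d}{\lambda n^2\kappa^2}+16\kappa F(u).$$
This also holds for $\kappa>1/8$, since the left side is at most $2F(u)$. Optimizing over $\kappa>0$ proves the third bound. ∎

*Proof of Theorem 1.* Condition on $f_1,\dots,f_N$ and apply Lemma 3 with $n=m_0$ and
$$\psi(f,z)=\frac1N\sum_i\big[\ell(f^\top z)-\ell(f_i^\top z)-\ell'(f_i^\top z)(f-f_i)^\top z\big],$$
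$$r(f)=\frac1N\sum_i\big[R(f)-R(f_i)-\nabla R(f_i)^\top(f-f_i)\big].$$
Then $\hat u=f_{\mathsf{Cent}}$, and $u$ satisfies $\nabla J(u)=\frac1N\sum_i\nabla J(f_i)$. Strong convexity, independence and Lemma 1 give
$$\lambda^2\mathbb E\|u-f^*\|^2\le\mathbb E\|\nabla J(u)\|^2\lesssim\rho/N+d^2/m^2.$$
Moreover,
$$F(u)\le F(f^*)\le\frac1N\sum_i\nabla J(f_i)^\top(f_i-f^*)\le\frac1{\lambda N}\sum_i\|\nabla J(f_i)\|^2,$$
so $\lambda\mathbb EF(u)\lesssim\rho+d^2/m^2$. If $d^2/m^2\le\rho$, Lemma 3 and Jensen's inequality give $\lambda^2\mathbb E\|\hat u-u\|^2\lesssim\Phi$. Otherwise the first bound of Lemma 3 gives $\mathcal O(d^2/m^2)$. The triangle inequality proves (3). ∎

### 4.3. The lower bound

We prove lower bounds of orders $\Phi/\lambda^2$ and $\lambda^{-2}/(m_0+N/\rho)$, which together imply (5). We specify the law of $z$ and take $x=yz$, with $y$ an independent uniform sign.

Both parts use Assouad's argument. Suppose distributions are indexed by $s\in\{\pm1\}^k$, and $k$ coordinates of $f^*$ have magnitude at least $a$, with signs $s_j$ up to a common factor. If flipping one $s_j$ changes the law of the aggregator's inputs by at most $1/2$ in total variation, then each sign is misestimated with average probability at least $1/4$. The worst-case error is thus at least $ka^2/4$.

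Put $\sigma=\sqrt{\rho/d}$. By (4), $1/m\le\sigma\le1/(d\sqrt{C_K\log(Nd)})$. In Case 2 we use the representation
$$b\mid S\sim\mathcal N(0,\beta^{-2}SI),\qquad S\sim\chi^2_{d+1}, \tag{12}$$
which follows from $\int_0^\infty t^{-1/2}e^{-t/2-r^2/(2t)}dt=\sqrt{2\pi}e^{-r}$ for $r\ge0$.

**The construction for $\Phi$.** Local noise will push every $f_i$ into a region where certain hidden points have linear loss, although their kinks determine $f^*$. We conceal the remaining information by matching moments, a technique used for non-interactive lower bounds in [22].

Choose a small absolute constant $c_1$, then $c_0$ small in terms of $K$, then $C_K$ large. Set
$$k=\lfloor d/2\rfloor-1,\quad\lambda'=4\lambda,\quad q=\frac1{100k},\quad\delta=c_0\sqrt{\Phi/d},\quad p=2\delta+100m_0\delta^2,$$
$$\gamma=\frac{2\delta}{\lambda'},\qquad\iota=\frac\gamma{100},\qquad\tau_0=\frac{c_1\sigma}{\lambda'},\qquad\theta=\frac{(K+3)\gamma}{\tau_0}.$$
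The three terms of (2) give $\delta\le c_0\sigma$, $m_0\delta^2\le c_0^2/d$ and $m_0\delta^3\le c_0^3\sigma^2$. Our choice of constants therefore ensures
$$p\le\frac q8,\quad c_1\sigma\le\frac q2,\quad\theta\le\frac{c_1}{100},\quad\theta p\le\frac{c_1\sigma}{100(K+3)},\quad(K+3)\gamma\le\tau_0\le\frac18,\quad h\le\frac\iota2, \tag{13}$$
where $h=0$ in Case 1.

Write $f=2u$, with coordinates $u=(u_0,\tau,w_1,\dots,w_k,v_1,\dots,v_k)$ and possibly one unused coordinate. Draw $\zeta$ from the following table, in which $1\le j\le k$, and put the remaining mass at zero.

| Type | $\zeta$ | Mass |
|---|---|---|
| anchor | $e_0$ | $1/2$ |
| counterweight | $-Ve_0$, with $V$ uniform on $[0,1]$ | $1/4$ |
| noise $j$ | $\pm e_{w_j}$, with a uniform sign | $q$ |
| link $j$ | $e_0+e_\tau-e_{w_j}$ | $q$ |
| wall $j$ | $(1+\gamma)e_0-e_{v_j}$ | $q$ |
| drift $j$ | $-e_{v_j}$ | $p/2$ |
| hidden $j$ | $(1+\gamma T)e_0-\theta e_\tau+e_{v_j}$ | $p$ |

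For hidden type $j$, let $T=\xi_1+\dots+\xi_K$, where $\xi\in\{\pm1\}^K$ has probability $2^{-K}(1+s_j\eta\,\xi_1\cdots\xi_K)$ and $\eta=\delta/p\le1/2$. To obtain a density, set $z=(\zeta+\zeta')/2$, with $\zeta'$ independent and uniform on a centered ball of radius $\omega$. We choose $\omega$ last, arbitrarily small. Then $\|z\|\le1$.

Call a point *active* if $u^\top\zeta<1-\iota$ and *idle* if $u^\top\zeta>1+\iota$. All minimizers considered below satisfy $\lambda'\|u\|\le3$. For small $\omega$, optimality at a site therefore reads
$$\lambda'u=\frac1m\sum_l\alpha_l\zeta_l+\tilde b+\mathcal O(\omega),\qquad\tilde b=-2b/m, \tag{14}$$
where $\alpha_l\in[0,1]$ equals 1 at active points and 0 at idle points. The population equation has an expectation in place of the average, and $\tilde b=0$. Let $L_j\ge0$ be the contribution of link $j$ to the $\tau$ coordinate. We omit the $\mathcal O(\omega)$ term, since every contradiction below has slack independent of $\omega$.

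**A likely event.** Let $W_j$ be $\tilde b_{w_j}$ plus $1/m$ times the sum of the signs of noise type $j$. Let $E$ be the event that the following hold at a site.

1. Every listed type of mass at least $q$ has frequency within 10% of its mass. Each hidden type has frequency at most $q/4$, and their total frequency is at most $k(2p+1/m)$.
2. The values $V$, excluding the first $K$, have sum in $[0.11m,\,0.14m-K]$.
3. $\|\tilde b\|_\infty\le\min\{q/4,\,kc_1\sigma/100\}$.
4. At least $k/20$ indices satisfy $W_j\ge3c_1\sigma$.

By Chernoff bounds, items 1 and 2 fail with probability $\mathcal O(de^{-cm/d}+e^{-k})$, for an absolute $c>0$. In Case 2, $S\in[d/2,2d]$ except with probability $\mathcal O(e^{-cd})$. The coordinates of $\tilde b$ are then conditionally Gaussian with variance $\mathcal O(\sigma^2)$. Both thresholds in item 3 are at least a constant times $\sigma\sqrt{C_K\log(Nd)}$.

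For item 4, condition on such an $S$ and on types satisfying item 1. The $W_j$ are independent and symmetric, with variance $\gtrsim\sigma^2$ and kurtosis at most 3. By the Paley–Zygmund inequality, each exceeds half its standard deviation with probability at least $3/32$. For small $c_1$, item 4 thus fails with probability at most $e^{-ck}$. Altogether, (4) gives $\mathbb P(E^c)\le1/(8N)$.

**The local solution on $E$.** First, $|u_0-1|\le\iota$. If $u_0<1-\iota$, the anchors are active and (14) gives $\lambda'u_0\ge0.45-0.14-q/4>\lambda'$, which is impossible. If $u_0>1+\iota$, the anchors are idle and the counterweights are active, so $\lambda'u_0\le-0.11+0.03+q/4<0$, which is also impossible.

Second, $v_j\le\gamma+3\iota$. Otherwise wall $j$ is active, and $\lambda'v_j\le-0.9q+q/4+q/4<0$.

Third, $\tau\ge\tau_0$. Suppose not, and take $j$ as in item 4. If link $j$ is active, then $L_j\ge0.9q\ge c_1\sigma$. If it is not, then $w_j\le\tau+2\iota\le2\tau_0$, so the points $+e_{w_j}$ are active and
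$$2c_1\sigma\ge\lambda'w_j\ge W_j-L_j.$$
Again $L_j\ge c_1\sigma$. Using (13), we reach the contradiction
$$\lambda'\tau\ge\frac{kc_1\sigma}{20}-\theta k\Big(2p+\frac1m\Big)-\frac{kc_1\sigma}{100}\ge\frac{kc_1\sigma}{40}>\lambda'\tau_0.$$

Every hidden point is therefore active, since it satisfies
$$u^\top\zeta\le(1+K\gamma)(1+\iota)-(K+3)\gamma+\gamma+3\iota<1-\iota.$$

**Indistinguishability.** Condition on all randomness at a site except the variables $T$ and the first $K$ values $V$. This determines whether $E$ holds, and its law does not depend on $s$. On $E$, the hidden points and counterweights have loss $1-f^\top z$ near $f_i$. By strong convexity, replacing their losses by these linear functions everywhere leaves the minimizer unchanged. So $f_i$ depends on the remaining variables only through
$$\gamma\sum T-V_1-\dots-V_K.$$

Flipping $s_j$ changes the law of one $\gamma T$ of type $j$ by $\pm2\eta\,\Gamma^{*K}$, where $\Gamma$ puts mass $1/2$ at $\gamma$ and $-1/2$ at $-\gamma$. Convolving $\Gamma$ with the uniform density on a unit interval gives $L^1$ norm $2\gamma$. Pair each factor $\Gamma$ with one $V_l$, and change the at most $m$ variables $T$ one at a time. The law of $(f_1,\dots,f_N)$ changes in total variation by at most
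$$N\mathbb P(E^c)+Nm(2\gamma)^K\le\tfrac18+c_0^K\le\tfrac14,$$
where we used $2\gamma\le c_0\sqrt\rho/\lambda$ and (4).

The two laws of $D_0$ have Kullback–Leibler divergence
$$m_0p\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3m_0\delta^2}p\le0.03.$$
By Pinsker's inequality their total variation distance is below $1/8$. The combined distance is below $1/2$.

**The population solution.** The earlier argument again gives $|u_0-1|\le\iota$. We claim that
$$-\theta p/\lambda'-3\iota\le\tau\le3\iota.$$
Suppose $\tau>3\iota$. A link that is not idle would have $w_j>\iota$. The points $-e_{w_j}$ would then be active, giving $\lambda'w_j\le0$. So all links are idle, which gives the contradiction $\lambda'\tau\le0$.

Suppose instead that $\tau$ is below the stated range. An active link has $L_j=q\ge\theta p$. Any other link has $w_j<-\theta p/\lambda'$, so the points $+e_{w_j}$ are active and $L_j\ge-\lambda'w_j\ge\theta p$. Then $\lambda'\tau\ge\sum_jL_j-k\theta p\ge0$, another contradiction.

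The claim and (13) give $\theta|\tau|\le4\iota$. Fix all coordinates except $v_j$ at their optimal values. For $|v_j|\le\gamma/2$, wall $j$ is idle and drift $j$ is active. A hidden point of type $j$ is active if $T<0$ and idle if $T>0$, and $T\ne0$ because $K$ is odd. The derivative in $v_j$ on this interval is therefore
$$\lambda'v_j+\frac p2-p\,\mathbb P(T<0)=\lambda'v_j-s_j\chi\delta,$$
where
$$\chi=2^{-K}\sum_{\xi:\,T<0}\xi_1\cdots\xi_K,\qquad|\chi|=2^{-K}\binom{K-1}{(K-1)/2}\in(0,\tfrac12].$$
This derivative vanishes inside the interval. Hence $v_j=s_j\chi\delta/\lambda'$, up to an error that vanishes with $\omega$. Assouad's argument gives error at least $k\chi^2\delta^2/(4\lambda'^2)\ge2\Phi/(C_K\lambda^2)$ for large $C_K$.

**The term $\rho/N$.** Now let $\zeta=\pm e_j$ with probabilities $1/(2d)\pm\vartheta_j$ for $1\le j\le d$, and form $z$ as before. Take $\vartheta_j=s_j\delta'$, where
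$$\delta'=\frac{c_2}{\sqrt{d(m_0+N/\rho)}}\le c_2\sigma\le\frac1{4d}$$
and $c_2$ is a small absolute constant. The loss is linear on the data when $\|f\|_\infty\le1$, so $f_j^*=\vartheta_j/\lambda$.

Put $Y_i=\sum_{z\in D_i}z-b_i$. By Bernstein's inequality and (12), with probability at least $0.9$, all sites satisfy $\|Y_i\|_\infty/m\lesssim\sigma\sqrt{\log(Nd)}\le\sqrt\rho$. In that event (4) gives $f_i=Y_i/(\lambda m)$ for every $i$. It thus suffices to show that flipping $s_j$ changes the law of $(Y_1,\dots,Y_N,D_0)$ by at most $0.3$.

One data point has Fisher information at most $6d$ about $\vartheta_j$, so $Y_i$ has at most $6md$. In Case 2, let $\Sigma$ be the local sum with one term $\zeta/2$ omitted. The density of $Y_i$ at $y$ is at least $e^{-1}\mathbb E\nu(y-\Sigma)$, and its derivative in $\vartheta_j$ is
$$m\,\mathbb E\big[\nu(y-\Sigma-e_j/2)-\nu(y-\Sigma+e_j/2)\big].$$
By the Cauchy–Schwarz inequality, its Fisher information is $\lesssim m^2\int(\partial_j\nu)^2/\nu=m^2\beta^2/d$. In both cases the total information is therefore at most some $I\lesssim d(m_0+N/\rho)$, uniformly for $|\vartheta_j|\le\delta'$.

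Integrating over this interval bounds the total variation distance by $\delta'\sqrt I\le0.3$. Assouad's argument gives error $\gtrsim\lambda^{-2}/(m_0+N/\rho)$, which completes the proof of Theorem 2. ∎

## 5. CONCLUSION AND FUTURE WORK

With bounded features and Lipschitz losses, the local classifiers in both of our cases have nearly unbiased population gradients. A public sample lets the aggregator exploit this, at a cost of order $\Phi$ that is optimal in the setting of Theorem 2.

Three questions remain open. We do not know whether the term $d^2/m^2$ can be removed. Our lower bound requires $d$ to be at least logarithmic in $N$, so faster rates may be possible in fixed dimension with very many sites. Finally, it applies to the two standard local training algorithms, and leaves open what can be gained by redesigning the private messages.
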